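# Tight copy–dynamics trade-offs for learning ground states

Claude

*Autonomous unpublished manuscript*

## Abstract

A gapped ground state can be learned from $P$ supplied copies together with $P$-parallel controlled evolution under its Hamiltonian. Wada and Yoshioka determined the elapsed evolution time this requires when copies are very scarce and, for observable estimation, the precision is high. They left open whether the inverse-gap plateau of their protocols is necessary, and how the time depends on the number of observables at low precision. Here we show that tomography in dimension $d$, with gap $\Delta$ and error $\eta$, has no plateau: it takes time $\widetilde\Theta(d/(P\eta\Delta))$ up to the copy-only threshold $P\sim d/\eta^2$. Estimating $M\le d$ observables to error $\varepsilon$ takes time
$$\widetilde\Theta\left[\frac1\Delta\left(\frac{\sqrt M}{P\varepsilon}+\min\left\{1,\frac dP\right\}\right)\right]$$
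until $P$ is within a poly-logarithmic factor of the copy-only threshold $\varepsilon^{-2}$. At low precision, $\varepsilon>M^{-1/2}$, the lower bound assumes $d\ge M/\varepsilon$, which always holds when $d\ge M^{3/2}$. The lower bounds allow the copies to be consumed, while the protocols return them nearly unchanged.

## I. Introduction

When a ground state is expensive to prepare, its Hamiltonian can substitute for fresh copies. Controlled dynamics allows an observable to be read from one copy with little disturbance [2,3]. At the other extreme, $\mathcal O(\varepsilon^{-2}\log^2M)$ copies determine $M$ expectation values without any dynamics [4,5].

Wada and Yoshioka [1] studied the trade-off between these resources. For $P$ copies and elapsed Hamiltonian time $T$, they proved
$$\Omega\left(\frac{\min\{\varepsilon^{-1},\sqrt M,\sqrt d\}}{P\varepsilon}\right)\le\Delta T_{\rm obs}\le\widetilde{\mathcal O}\left(\frac{\sqrt M}{P\varepsilon}+1\right)\qquad(P\le c/\varepsilon^2),\tag{1}$$
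$$\Omega\left(\frac d{P\eta}\right)\le\Delta T_{\rm tom}\le\widetilde{\mathcal O}\left(\frac d{P\eta}+1\right)\qquad(P\le cd/\eta^2),\tag{2}$$
where $c$ is a universal constant. To our knowledge, these are the best previous bounds in this model. They leave polynomial gaps in three regions, all posed as open problems in Ref. [1]. In two of them the upper bound stays at $1/\Delta$ while the lower bound keeps falling. In the third, the upper bound grows as $\sqrt M$ while the lower bound does not depend on $M$.

In this work, we close the first two gaps, and we close the third whenever $d\ge M/\varepsilon$. The table lists $\Delta T$ for $M\le d$, with constants and logarithms suppressed.

| Task and region | Lower bound [1] | Upper bound [1] | Tight bound proved here |
|---|---|---|---|
| Tomography, $d/\eta\lesssim P\lesssim d/\eta^2$ | $d/(P\eta)$ | $1$ | $d/(P\eta)$ |
| Observables, $\sqrt M/\varepsilon\lesssim P\lesssim\varepsilon^{-2}$ | $\sqrt M/(P\varepsilon)$ | $1$ | $\sqrt M/(P\varepsilon)+\min\{1,d/P\}$ |
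| Observables, $\varepsilon>M^{-1/2}$, $P\lesssim\varepsilon^{-2}$, $d\ge M/\varepsilon$ | $1/(P\varepsilon^2)$ | $\sqrt M/(P\varepsilon)$ | $\sqrt M/(P\varepsilon)$ |

The plateau is thus governed by the ratio $P/d$. For $P\lesssim d$, even one observable requires time about $1/\Delta$. For $P\gg d$, parallel access can amplify the unknown Hamiltonian, and hence its gap.

## II. Main results

### A. Setup

An unknown Hamiltonian $H$ on $\mathbb C^d$ has a unique ground state $|\psi\rangle$ and a known gap $\Delta$. A protocol receives $|\psi\rangle^{\otimes P}$ and may evolve $P$ registers simultaneously under controlled $\pm H$. Its cost $T$ is the total duration of these parallel segments. Operations independent of $H$ are free (Methods A).

In *multi-observable estimation*, known Hermitian operators $O_1,\dots,O_M$ with $\|O_j\|\le1$ are given, and every $\mu_j=\langle\psi|O_j|\psi\rangle$ must be estimated within $\varepsilon$. In *tomography*, $|\psi\rangle\langle\psi|$ must be estimated within trace distance $\eta$. We write $T_{\rm obs}$ and $T_{\rm tom}$ for the optimal worst-case times at success probability $2/3$, when copies may be consumed.

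A protocol is *$\delta$-catalytic* if, with probability at least $1-\delta$, its output is correct and the returned state, conditioned on the measurement record, is within trace distance $\delta$ of $|\psi\rangle^{\otimes P}$.

### B. Catalytic readout below the inverse-gap time

Consider $p$ particles of dimension $q$ in a symmetric state. We show that their evolution for time $t$ under an unknown single-particle Hamiltonian can be reproduced on $P$ registers in elapsed time $t(p+q)/P$ (Lemma S7). Applied to a readout that stays in the symmetric subspace, this gives the following improvement of Theorem 1 of Ref. [1].

**Theorem 1 (Amplified catalytic readout).** *For all $P\ge1$ and $\varepsilon,\delta\in(0,1/2)$, there is a $\delta$-catalytic protocol for multi-observable estimation with*
$$T\le\frac{\operatorname{polylog}(M/(\varepsilon\delta))}{\Delta}\left(\frac{\Gamma}{P\varepsilon}+\min\left\{1,\frac dP\right\}\right),\qquad\Gamma=\Big\|\sum_jO_j^2\Big\|^{1/2}\le\sqrt M.\tag{3}$$

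The logarithmic factor is independent of $d$. The bound of Ref. [1] contains a factor $\sqrt{\log d}$ in the worst case, for example for Pauli observables.

### C. Tight copy–dynamics trade-off

#### 1. Multi-observable estimation

**Theorem 2 (Trade-off for observables).** *There is a universal $c>0$ with the following property. Let $4\le M\le d$, $\varepsilon\le c$ and $P\le c\,\varepsilon^{-2}/\log^3(M/\varepsilon)$. If $\varepsilon>M^{-1/2}$, assume also $d\ge M/\varepsilon$. Then*
$$T_{\rm obs}=\widetilde\Theta\left[\frac1\Delta\left(\frac{\sqrt M}{P\varepsilon}+\min\left\{1,\frac dP\right\}\right)\right],\tag{4}$$
*where the hidden factors are poly-logarithmic in $M/\varepsilon$.*

By Theorem 1, this time is attained catalytically. The lower bound combines Eq. (1) with two new bounds, Theorems S4 and S6.

Reference [1] suggested combining shadow tomography with coherent readout at low precision. Theorem S4 shows that for $d\ge M/\varepsilon$ this cannot remove the worst-case factor $\sqrt M$, even for commuting observables. The time is still $\Omega(\sqrt M/(P\varepsilon\Delta))$ at $P=c\,\varepsilon^{-2}/\log M$, although it is zero once $P\ge C\varepsilon^{-2}\log^2M$ [4,5].

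#### 2. Full ground-state reconstruction

**Theorem 3 (Trade-off for tomography).** *For all $P\ge1$ and $\eta,\delta\in(0,1/2)$, there is a $\delta$-catalytic tomography protocol with*
$$T\le\frac{d}{P\eta\Delta}\operatorname{polylog}\frac d{\eta\delta}.\tag{5}$$
*Hence $T_{\rm tom}=\widetilde\Theta(d/(P\eta\Delta))$ for $d\ge4$, $\eta\le c$ and every $P\le cd/\eta^2$.*

Near $P=d/\eta^2$, this improves the upper bound in Eq. (2) by a factor $1/\eta$, up to logarithms.

## III. Outlook

In all the regimes above, returning the copies costs at most poly-logarithmic factors. We have not determined the low-precision time in the window $M\le d<M/\varepsilon$. Nor do we treat $M>d$, or the poly-logarithmic crossover around $P=\varepsilon^{-2}$.

Our protocols optimize Hamiltonian time only. They use many short segments and joint operations whose gate complexity we do not bound. In particular, they do not retain the distributed implementation or the block-encoding query bounds of Ref. [1]. It would be useful to know whether amplification is compatible with those features.

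## IV. Methods

### A. Access model

We use the $P$-parallel model of Ref. [1]. With measurements deferred, a protocol alternates $H$-independent unitaries, acting jointly on the $P$ query registers and any ancillas, with finitely many segments
$$\exp\Big(-it_\ell\sum_{a=1}^Pc_{\ell,a}\otimes H^{(a)}\Big),\qquad t_\ell\ge0,\qquad T=\sum_\ell t_\ell.\tag{6}$$
Each $c_{\ell,a}$ is $0$, $\pm1$ or $\pm|1\rangle\langle1|$, and distinct registers have distinct control qubits.

A bound $\Lambda\ge\|H\|$ is known, and the worst case is also taken over $\Lambda$. Our upper bounds do not depend on $\Lambda$. Our new hard Hamiltonians have norm $\mathcal O(\Delta\log^2(1/\varepsilon))$.

### B. Ideas behind the lower bounds

Both lower bounds are hybrid arguments [9] in which the random instance is purified and viewed in its Fourier basis, following Zhandry [10].

For the low-precision bound, we hide one biased observable in a state with random phases. A direct hybrid argument gives only $PT\Delta\gtrsim1/\varepsilon$, because the perturbation acts on the supplied state whichever observable is biased. However, a bias of the amplitudes is an imaginary shift of the phases. Multiplying the unbiased run by a suitable Fourier weight therefore cancels this term, and what remains is small for most observables. The weight must be truncated, which requires control of the Fourier label. Hao, Li, Liu and Zhan [11] track the growth of the same label to prove cloning lower bounds, and Lemma S2 is a variant of that idea.

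For the plateau bound, we place the perturbation at the far end of a chain of hidden vectors. Hidden chains also underlie depth lower bounds for Hamiltonian simulation [7] and linear systems [8]. Here we must allow continuous time and $P\gg d$. We bound the propagation speed by $\mathcal O(1+P/m)$ times the hopping strength, where $m$ is the dimension hiding each vector.

### C. Ideas behind the protocols

Hamiltonian amplification is known for quadratic bosonic Hamiltonians, where it uses squeezing [6]. Our finite-dimensional version performs optimal state estimation and re-preparation [12,13] coherently, and confines the dynamics to the resulting subspace by fast pulses [14]. It is an instance of transforming a black-box Hamiltonian linearly [15].

The readout follows the parallel phase-kickback design of Ref. [1], which builds on the joint observable encodings of Refs. [16,17]. We modify it to use only a constant number of ancilla qubits per copy, since the amplification factor depends on the particle dimension. We also clip the spectrum of the joint observable, which removes the dependence on $\log d$. Tomography then follows from stable phase retrieval [18].

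---

# Supplementary Materials

## S1. Notation and preliminaries

The letter $c$ denotes a sufficiently small universal constant. The letter $C$ denotes universal constants that do not depend on $c$ and may change between occurrences. For an operator $A$ on $\mathbb C^d$, we write $\mathbf A=\sum_ac_aA^{(a)}$, with the controls of the current segment.

**Purified runs.** If an instance depends on a random parameter $z$, we regard the protocol state $\Phi(t)$ as a unit vector in $L^2(z)\otimes(\text{workspace})$. Operators on $L^2(z)$ commute with all gates and controls. If an output event has probability at most $1/3$ in one run and at least $2/3$ in another, the final vectors are at distance at least $1/3$.

Suppose that $\Psi(t)$ undergoes the same gates as $\Phi(t)$, but obeys $i\dot\Psi=\mathbf H\Psi+r(t)$ during segments. Duhamel's formula gives
$$\|\Phi(T)-\Psi(T)\|\le\|\Phi(0)-\Psi(0)\|+\int_0^T\|r(t)\|\,dt.\tag{S1}$$

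If $L=L(z)$ has norm at most one, then $[\mathbf L,\mathbf L^\dagger]=\sum_ac_a^2[L,L^\dagger]^{(a)}\le P$. Hence
$$\|\mathbf L^\dagger\Psi\|\le\|\mathbf L\Psi\|+\sqrt P\,\|\Psi\|.\tag{S2}$$

**Walsh basis.** For uniform $z\in\{\pm1\}^m$, the monomials $\prod_{x\in I}z_x$ form an orthonormal basis. Multiplication by $z_x$ equals $\sigma_x^++\sigma_x^-$, where $\sigma_x^+$ adds $x$ to $I$ if it is absent, and $\sigma_x^-$ is its adjoint. Let $N=\sum_x\sigma_x^+\sigma_x^-$ be the degree. The $I$-component of $\sum_x\sigma_x^+\Psi_x$ has $|I|$ terms, so Cauchy–Schwarz gives
$$\Big\|\sum_x\sigma_x^+\Psi_x\Big\|^2\le\sum_x\langle\Psi_x|(N+1)|\Psi_x\rangle.\tag{S3}$$

**Cited results.** Besides standard phase estimation and the lower bounds in Eqs. (1) and (2), which are Theorems 2 and 3 of Ref. [1], we use the following.

- **(F1)** [19, Proposition 2.4] An $m\times n$ matrix of independent uniform signs has norm at most $C(\sqrt m+\sqrt n)$ with probability at least $3/4$.
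- **(F2)** [20] Let $Q$ be a Laurent polynomial of degree $n$ with $|Q|\le1$ on the unit circle. For any unitary $U$, a circuit with one ancilla qubit and $\mathcal O(n)$ controlled calls to $U^{\pm1}$ has $Q(U)$ as its $\langle0|\cdot|0\rangle$ block. The circuit depends only on $Q$.
- **(F3)** [21, Lemma 25] For $\alpha,\xi\in(0,1/2)$, a real polynomial of degree $\mathcal O(\alpha^{-1}\log(1/\xi))$ is bounded by one on $[-1,1]$ and is $\xi$-close to $\operatorname{sgn}x$ for $\alpha\le|x|\le1$.
- **(F4)** [18, Lemmas 3.1 and 5.1] For every $d$ there are $M\le Cd$ vectors $v_j\in\mathbb C^d$ such that $\sum_j|v_j\rangle\langle v_j|\le CM$ and $M^{-1}\sum_j|\langle v_j|X|v_j\rangle|\ge\|X\|/C$ for all Hermitian $X$ of rank at most two.

## S2. Lower bounds on elapsed Hamiltonian time

### A. Many observables at low precision

Throughout this subsection, assume
$$\varepsilon\le c,\qquad M\ge\varepsilon^{-2},\qquad d\ge M/\varepsilon,\qquad P\le c\max\left\{\frac1\varepsilon,\frac1{\varepsilon^2\log M}\right\}.\tag{S4}$$
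Let $D$ be the largest even integer not exceeding $M/\varepsilon$. Then $P\le M\le D\le M^{3/2}$. Set
$$\theta=3\varepsilon,\qquad\gamma=\sqrt{1-\theta^2},\qquad\tanh2\beta=\theta,\qquad s=\frac1{100\beta}-4,\qquad R=\max\{s,5000P\}.$$
Thus $\beta=\Theta(\varepsilon)$ and $s=\Theta(1/\varepsilon)$.

**Lemma S1 (Sign patterns).** *There are $\chi_1,\dots,\chi_M\in\{\pm1\}^D$, each with coordinate sum zero, such that:*

1. $\|\sum_j\chi_j\chi_j^{\mathsf T}\|\le CD$.
2. *For every $n\in\mathbb Z^D$ with $\|n\|_2^2\le R$, at most $P$ indices $j$ satisfy $|\chi_j\cdot n|>s$.*

*Proof.* Take $\chi_j=(\xi_j,-\xi_j)$ with independent uniform $\xi_j\in\{\pm1\}^{D/2}$. By (F1), item 1 holds with probability at least $3/4$.

Integer vectors satisfy $\|n\|_1\le\|n\|_2^2$, so item 2 is automatic if $R=s$. Otherwise $R=5000P>s$, and Eq. (S4) forces $P\varepsilon^2\log M\le c$. For fixed $n$, Hoeffding's inequality gives $\Pr[|\chi_j\cdot n|>s]\le2e^{-s^2/(4R)}$, independently for each $j$. There are at most $(2D+1)^R$ vectors $n$. Item 2 therefore fails with probability at most
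$$\left[(2D+1)^{5000}\cdot2M\,e^{-s^2/(20000P)}\right]^P,$$
which is below $1/4$ for small $c$. ∎

Let $z_1,\dots,z_D$ be independent uniform points of the unit circle, and put $\chi_0=0$. For $0\le j\le M$, define
$$|\psi_j\rangle=\frac1{\sqrt D}\sum_{x=1}^D\sqrt{1+\theta\chi_j(x)}\,z_x|x\rangle,\qquad\Pi_j=|\psi_j\rangle\langle\psi_j|,\qquad H_j=-\Delta\Pi_j.$$
Each $H_j$ has gap $\Delta$ and ground state $\psi_j$. The observables are $O_j=\sum_x\chi_j(x)|x\rangle\langle x|$ for $1\le j\le M$. They satisfy
$$\langle\psi_0|O_j|\psi_0\rangle=0,\qquad\langle\psi_j|O_j|\psi_j\rangle=3\varepsilon.\tag{S5}$$

The space $L^2(z)$ has the Fourier basis $z^n$, $n\in\mathbb Z^D$. We identify a function of $n$ with the corresponding diagonal operator. In particular, let
$$w=\big(1-\|n\|_2/\sqrt R\big)_+,\qquad S_j=\chi_j\cdot n,\qquad Q_j=\mathbf 1[\,|S_j|>s\,].$$

**Lemma S2 (Slow growth of the Fourier label).** $\|[w,\Pi_0]\|\le4/\sqrt{RD}$.

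*Proof.* For each $n\in\mathbb Z^D$, both operators preserve $\operatorname{span}\{z^{n+e_x}|x\rangle:x\le D\}$. These blocks are mutually orthogonal, and $\Pi_0$ vanishes outside their sum. On one block, $\Pi_0$ projects onto the uniform superposition $v$, and $w$ is diagonal.

Put $\rho=(\|n\|_2^2+1)^{1/2}$ and $\bar w=(1-\rho/\sqrt R)_+$. Since $\|n+e_x\|_2^2=\rho^2+2n_x$, we have $\big|\|n+e_x\|_2-\rho\big|\le2|n_x|/\rho$. Therefore
$$\|(w-\bar w)v\|^2\le\frac1{RD}\sum_x\frac{4n_x^2}{\rho^2}\le\frac4{RD}.$$
The commutator on this block has norm at most $2\|(w-\bar w)v\|$. ∎

We now introduce the Fourier weight. Fix a smooth, compactly supported real function $\varphi$ with $\varphi(y)=y$ for $|y|\le1/100$ and $|\varphi|\le1/50$. Let $F(v)=e^{\varphi(\beta v)}$ and $F_j=F(S_j)$. Then
$$|F-1|\le0.021,\qquad|F'|\le C\theta,\qquad|F''|\le C\theta^2.\tag{S6}$$

**Lemma S3 (Approximate intertwining).** *For every vector $\Psi$ and every $j\ge1$,*
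$$\|(\mathbf H_jF_j-F_j\mathbf H_0)\Psi\|\le C\Delta\theta\left(\|\mathbf L_j\Psi\|+\sqrt P\,\|Q_j\Psi\|\right),\qquad L_j=\Pi_0O_j.$$

*Proof.* We drop the index $j$ from $S$, $Q$ and $L$. Define the orthonormal vectors
$$|\phi_\pm\rangle=\sqrt{2/D}\sum_{x:\chi_j(x)=\pm1}z_x|x\rangle.$$
Let $E$ project onto their span, and set $Z=|\phi_+\rangle\langle\phi_+|-|\phi_-\rangle\langle\phi_-|$, $X_\pm=|\phi_\pm\rangle\langle\phi_\mp|$ and $X=X_++X_-$. Then
$$2\Pi_0=E+X,\qquad2\Pi_j=E+\gamma X+\theta Z,\qquad2L=Z-X_++X_-.$$
The operators $E$ and $Z$ commute with $S$, whereas $X_\pm$ changes $S$ by $\pm2$. Using $Z=L+L^\dagger$ and $X_+-X_-=L^\dagger-L$, we obtain
$$2\big(\Pi_jF(S)-F(S)\Pi_0\big)=g_0(S)X+g_-(S)L+g_+(S)L^\dagger,\tag{S7}$$
where
$$g_0(v)=\tfrac\gamma2\big[F(v-2)+F(v+2)\big]-F(v),\qquad g_\pm(v)=\theta F(v)\pm\tfrac\gamma2\big[F(v-2)-F(v+2)\big].$$

Equation (S6) gives $|g_0|\le C\theta^2$, $|g_\pm|\le C\theta$ and $|g_+'|\le C\theta^2$. Moreover, $F(v)=e^{\beta v}$ for $|v|\le s+4$, and $\gamma\cosh2\beta=1$, $\gamma\sinh2\beta=\theta$. Hence
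$$g_0(v)=g_+(v)=0\qquad\text{for }|v|\le s+2.\tag{S8}$$

Multiply Eq. (S7) on register $a$ by $c_a$ and sum over $a$. The middle term contributes at most $C\theta\|\mathbf L\Psi\|$. For the other two, use
$$g_0(S)X_\pm=X_\pm g_0(S\pm2),\qquad[g_+(S),X_\pm]=X_\pm\big(g_+(S\pm2)-g_+(S)\big).$$
By Eq. (S8), both operators vanish on the kernel of $Q$. Consequently, each of
$$\|g_0(S)\mathbf X\Psi\|,\qquad\|[g_+(S),\mathbf L]\Psi\|,\qquad\|[g_+(S),\mathbf L^\dagger]\Psi\|$$
is at most $CP\theta^2\|Q\Psi\|$. Together with Eq. (S2), this yields
$$\begin{aligned}\|g_+(S)\mathbf L^\dagger\Psi\|&\le\|\mathbf L^\dagger g_+(S)\Psi\|+CP\theta^2\|Q\Psi\|\\&\le\|\mathbf Lg_+(S)\Psi\|+\sqrt P\,\|g_+(S)\Psi\|+CP\theta^2\|Q\Psi\|\\&\le C\theta\|\mathbf L\Psi\|+C(\sqrt P\,\theta+P\theta^2)\|Q\Psi\|.\end{aligned}$$
Since $P\theta^2\le1$, the lemma follows. ∎

**Theorem S4 (Low-precision lower bound).** *Under Eq. (S4), estimating the commuting observables $O_1,\dots,O_M$ within $\varepsilon$, with probability at least $2/3$ on every instance above, requires*
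$$T=\Omega\left(\frac{\sqrt M}{P\varepsilon\Delta}\right).$$

*Proof.* Let $\Phi_j(t)$ be the purified run on $H_j$, and let $\Psi(t)=w\Phi_0(t)$. We compare $\Phi_0$ with $\Psi$, and $\Phi_j$ with $F_j\Psi$.

We first bound the initial distances. In $\Phi_0(0)$, the label $n$ is distributed as the histogram of $P$ uniform samples from $\{1,\dots,D\}$. Thus $\mathbb E\|n\|_2^2=P+P(P-1)/D\le2P$, and
$$\|\Phi_0(0)-\Psi(0)\|\le\sqrt{2P/R}\le0.02.$$
Also $\langle\psi_0|\psi_j\rangle=\sqrt{(1+\gamma)/2}\ge1-\theta^2/2$, so $\|\Phi_j(0)-\Phi_0(0)\|\le\sqrt P\,\theta\le0.1$.

We next bound the residuals. The residual of $\Psi$ relative to $\mathbf H_0$ is $r_0=[w,\mathbf H_0]\Phi_0$. Lemma S2, with $R\ge s$ and $D=\Theta(M/\varepsilon)$, gives
$$\|r_0\|\le\frac{4P\Delta}{\sqrt{RD}}\le\frac{CP\Delta\varepsilon}{\sqrt M}.$$
The residual of $F_j\Psi$ relative to $\mathbf H_j$ is
$$r_j=F_jr_0-(\mathbf H_jF_j-F_j\mathbf H_0)\Psi.$$

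Now average over $j\in\{1,\dots,M\}$. For each $z$, the operator $\sum_jL_j^\dagger L_j=\sum_jO_j\Pi_0O_j$ has norm $\|D^{-1}\sum_j\chi_j\chi_j^{\mathsf T}\|\le C$. Hence
$$\mathbb E_j\|\mathbf L_j\Psi\|\le\sum_a\big(\mathbb E_j\|L_j^{(a)}\Psi\|^2\big)^{1/2}\le CP/\sqrt M.$$
The vector $\Psi$ is supported on $\|n\|_2^2\le R$, where $\sum_jQ_j\le P$ by Lemma S1. Thus $\mathbb E_j\|Q_j\Psi\|\le\sqrt{P/M}$. Lemma S3 now gives $\mathbb E_j\|r_j\|\le CP\Delta\varepsilon/\sqrt M$.

Finally, by Eq. (S5), the event $\widehat\mu_j>3\varepsilon/2$ separates run $0$ from run $j$. Applying Eq. (S1) to both comparisons,
$$\begin{aligned}\frac13&\le\mathbb E_j\Big(\|\Phi_j(T)-F_j\Psi(T)\|+\|F_j-1\|+\|\Psi(T)-\Phi_0(T)\|\Big)\\&\le0.1+2(0.02)+2(0.021)+\frac{CP\Delta\varepsilon T}{\sqrt M}.\end{aligned}$$
The constant terms sum to less than $1/5$, which proves the theorem. ∎

### B. One observable and the inverse-gap plateau

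In this subsection, let $K=\lceil\log_2(1/\varepsilon)\rceil+1$ and assume
$$\varepsilon\le c,\qquad d\ge2K,\qquad P\varepsilon^2K^3\le c.\tag{S9}$$
Put $m=\lfloor d/K\rfloor\ge2$, $\lambda=K^2\Delta$ and $G=1+P/m$.

Choose known orthonormal vectors $|0\rangle$, $|1\rangle$ and $|k,x\rangle$, for $2\le k\le K$ and $1\le x\le m$. With independent uniform signs $z_{k,x}$, define
$$|f_1\rangle=|1\rangle,\qquad|f_k\rangle=\frac1{\sqrt m}\sum_xz_{k,x}|k,x\rangle\quad(2\le k\le K),$$
$$H_0=\Delta\big(1-|0\rangle\langle0|\big)+\sum_{k,l=1}^KW_{kl}|f_k\rangle\langle f_l|.$$
Here $W_{kk}=2\lambda-\Delta$, $W_{k,k\pm1}=-\lambda$, and all other entries vanish.

On the span of the $f_k$, the operator $H_0$ is $\lambda$ times the tridiagonal matrix with entries $(-1,2,-1)$. Its least eigenvalue there is
$$4\lambda\sin^2\frac{\pi}{2(K+1)}\ge\frac{4\lambda}{(K+1)^2}\ge\Delta.$$
On the orthogonal complement of $|0\rangle$ and the chain, which is nonzero, $H_0$ equals $\Delta$. Thus $H_0$ has ground state $|0\rangle$, ground energy zero and gap $\Delta$.

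Let $\Phi(t)$ be the purified run on $H_0$. Write $B_{k,a}$ for the bra $\langle f_k|$ applied to register $a$, and set
$$\nu_k(t)^2=\sum_{a=1}^P\|B_{k,a}\Phi(t)\|^2.$$
This is the expected number of query registers occupying $f_k$.

**Lemma S5 (Propagation along a hidden chain).** *If $t\le1/(20G\lambda)$, then $\nu_K(t)\le4e\sqrt G$.*

*Proof.* For $k\ge2$, let $N_k$ be the Walsh degree in the signs $z_{k,\cdot}$, and let $y_k=\langle\Phi|(N_k+1)|\Phi\rangle^{1/2}$. Gates preserve $y_k$. The supplied copies do not depend on $z$, so $y_k(0)=1$. Split
$$B_{k,a}=A_{k,a}^++A_{k,a}^-,\qquad A_{k,a}^\pm=\frac1{\sqrt m}\sum_x\sigma_{k,x}^\pm\langle k,x|_a.$$
We first show that
$$\sum_a\|A_{k,a}^\pm\Phi\|^2\le Gy_k^2.\tag{S10}$$

For the plus sign, Eq. (S3) gives $\|A_{k,a}^+\Phi\|^2\le y_k^2/m$ for each $a$.

For the minus sign, add an auxiliary $m$-dimensional register and let $\Xi=\sum_x|x\rangle\otimes\sigma_{k,x}^-\Phi$. Then $\|\Xi\|^2\le y_k^2$. Let $\Omega_a$ project the auxiliary register and register $a$ onto $m^{-1/2}\sum_x|x\rangle|k,x\rangle$. We have $\|A_{k,a}^-\Phi\|=\|\Omega_a\Xi\|$, and $\|\Omega_a\Omega_b\|=1/m$ for $a\ne b$. The norm of $\sum_a\Omega_a$ equals that of the block Gram matrix $(\Omega_a\Omega_b)_{a,b}$, so it is at most $1+(P-1)/m\le G$. This proves Eq. (S10).

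It follows that $\nu_k\le2\sqrt G\,y_k$ for $k\ge2$. The same holds for $k=1$ if we define $y_1=\sqrt P$. Also define $y_{K+1}=0$.

Next, let $D_{k,a}=A_{k,a}^+-A_{k,a}^-$. Since $[N_k,B_{l,a}]=\delta_{kl}D_{k,a}$,
$$[N_k,\mathbf H_0]=\sum_{a,l}W_{kl}\big(B_{l,a}^\dagger c_aD_{k,a}-D_{k,a}^\dagger c_aB_{l,a}\big).$$
Cauchy–Schwarz and Eq. (S10) bound the absolute value of its expectation by $4\sqrt G\,y_k\sum_l|W_{kl}|\nu_l$. That absolute value equals $|2y_k\dot y_k|$, so
$$\dot y_k\le4G\lambda\,(y_{k-1}+2y_k+y_{k+1})\qquad(2\le k\le K).$$

Let $\omega_k=1+2^{1-k}\sqrt P$ and $Y(t)=\max_{1\le k\le K}y_k(t)/\omega_k$. Because $\omega_{k-1}\le2\omega_k$ and $\omega_{k+1}\le\omega_k$, integration gives $Y(t)\le1+20G\lambda\int_0^tY$. By Grönwall's inequality, $Y(t)\le e$ in the stated time range. Finally, $2^{K-1}\ge1/\varepsilon\ge\sqrt P$ implies $\omega_K\le2$, so $y_K\le2e$. ∎

**Theorem S6 (Plateau lower bound).** *Under Eq. (S9), estimating the single observable $O=|0\rangle\langle1|+|1\rangle\langle0|$ within $\varepsilon$, with probability at least $2/3$, requires in the worst case*
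$$T\ge\frac1{20G\lambda}\ge\frac{\min\{1,d/P\}}{60K^3\Delta}.$$
*The hard Hamiltonians have ground energy zero, gap $\Delta$ and norm $\mathcal O(K^2\Delta)$.*

*Proof.* Let $\theta=3\varepsilon$ and $|u\rangle=\theta\sum_{k=1}^Kk|f_k\rangle$. Then $\|u\|^2\le\theta^2K^3\le1$. The coefficients are linear in $k$, so
$$H_0|u\rangle=\lambda\theta(K+1)|f_K\rangle.$$
Define
$$H_1=\big(1-|0\rangle\langle u|\big)H_0\big(1-|u\rangle\langle0|\big).$$
This operator is nonnegative, and its kernel is spanned by $|0\rangle+|u\rangle$. Its quadratic form agrees with that of $H_0$ on $|0\rangle^\perp$, so its second eigenvalue is at least $\Delta$. The directions orthogonal to $|0\rangle$ and the chain still have energy $\Delta$. Hence the gap is $\Delta$.

The ground-state expectation of $O$ is zero for $H_0$, and is $2\theta/(1+\|u\|^2)\ge3\varepsilon$ for $H_1$. The final states of a successful protocol are therefore at distance at least $1/3$. The initial states are at distance at most $\sqrt P\,\|u\|\le\theta K^{3/2}\sqrt P$.

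With $L=|0\rangle\langle f_K|$, we have
$$H_1-H_0=\lambda(K+1)\big[-\theta(L+L^\dagger)+K\theta^2|0\rangle\langle0|\big].$$
Since $\|\mathbf L\Phi\|\le\sqrt P\,\nu_K$, Eq. (S2) gives
$$\|(\mathbf H_1-\mathbf H_0)\Phi\|\le\lambda(K+1)\big[\theta\sqrt P\,(2\nu_K+1)+K\theta^2P\big].$$
Suppose that $T\le1/(20G\lambda)$. Lemma S5 and Eq. (S1) then bound the final distance by
$$C\big(\theta K^{3/2}\sqrt P+\theta^2K^2P\big).$$
By Eq. (S9), this is below $1/3$ for small $c$, a contradiction. The second inequality of the theorem follows from $m\ge d/(2K)$. ∎

## S3. Parallel Hamiltonian amplification

A *particle* is one system register together with a fixed number of ancilla qubits. Its dimension is $q=\mathcal O(d)$. Let $h=|1\rangle\langle1|\otimes H$, with one of these qubits as the control, and write $h^{[p]}=\sum_{a=1}^ph^{(a)}$. The access model provides $e^{-ith^{[P]}}$ at cost $|t|$.

**Lemma S7 (Amplification).** *For all $p,P\ge1$, $t\in\mathbb R$ and $\xi>0$, the action of $e^{-ith^{[p]}}$ on $\operatorname{Sym}^p(\mathbb C^q)$ can be implemented, up to a global phase and operator-norm error $\xi$, in elapsed time $|t|(p+q)/P$.*

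*Proof.* Let $\Sigma_p$ project onto the symmetric subspace, whose dimension is $D_p=\binom{p+q-1}p$. The Haar average of $|v\rangle\langle v|^{\otimes(p+1)}$ is $\Sigma_{p+1}/D_{p+1}$. By Carathéodory's theorem, a finite ensemble $\{\pi_i,v_i\}$ has the same average. A partial trace gives the corresponding identity for $p$. Therefore
$$V=\sum_i\sqrt{D_p\pi_i}\;\big(|i\rangle\otimes|v_i\rangle^{\otimes P}\big)\langle v_i|^{\otimes p}$$
is an $H$-independent isometry on $\operatorname{Sym}^p(\mathbb C^q)$.

We use the identities
$$\Sigma_{p+1}=\frac1{p+1}\Big(1+\sum_{a\le p}\mathrm{SWAP}_{a,p+1}\Big)(\Sigma_p\otimes1),\qquad\frac{D_p}{D_{p+1}}=\frac{p+1}{p+q}.$$
They give
$$V^\dagger h^{[P]}V=P\frac{D_p}{D_{p+1}}\operatorname{tr}_{p+1}\big[\Sigma_{p+1}h^{(p+1)}\big]=\frac P{p+q}\big(h^{[p]}+\operatorname{tr}h\big)\Sigma_p.\tag{S11}$$

Let $J=2VV^\dagger-1$ and $t'=t(p+q)/P$. Encode with $V$, apply
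$$\Big(J\,e^{-it'h^{[P]}/(2r)}\Big)^{2r},$$
and undo the encoding. This costs time $|t'|$ for every positive integer $r$. By the first-order product formula, the displayed unitary is within $\mathcal O((t'P\Lambda)^2/r)$ of
$$\exp\Big[-it'\,\tfrac12\big(h^{[P]}+Jh^{[P]}J\big)\Big].$$
This generator preserves the range of $V$ and acts there as Eq. (S11). The limiting operation is thus $e^{-it\operatorname{tr}h}e^{-ith^{[p]}}$. Taking $r$ large proves the lemma. ∎

## S4. Catalytic readout protocols

### A. Phase kickback with few ancillas

**Lemma S8 (Single-particle phase kickback).** *Suppose the ground energy is known within $\Delta/4$. Let $A$ be a known Hermitian operator with $\|A\|\le1$, and let $\tau\ge0$ and $\xi\in(0,1/2)$. A circuit on one particle maps $|0\rangle|\psi\rangle$ to within $\xi$ of $e^{i\tau\langle\psi|A|\psi\rangle}|0\rangle|\psi\rangle$. It evolves under $\pm h$ for total time*
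$$\mathcal O\Big(\frac{\tau+1}\Delta\log^2\frac{\tau+2}\xi\Big),$$
*with a sequence of signed durations that does not depend on $A$.*

*Proof.* We use the following observation twice. If the $\langle0|\cdot|0\rangle$ block of a unitary maps a unit vector to within $\alpha$ of a target unit vector, then the full output is within $\sqrt{2\alpha}$ of that target, with the ancilla in $|0\rangle$.

First we build a ground-state reflection, as in Ref. [22]. For the energy estimate $\widehat E$, let $U=\exp[i(H-\widehat E-\Delta/2)/(4\Lambda)]$. Its eigenphases $\phi$ lie in $[-1,1]$. The ground state has $\phi\le-\Delta/(16\Lambda)$, and all excited states have $\phi\ge\Delta/(16\Lambda)$. Apply (F2) to the polynomial of (F3), evaluated at $-\sin\phi$. This implements $2|\psi\rangle\langle\psi|-1$ within $\xi'$, using one ancilla qubit and time $\mathcal O(\Delta^{-1}\log(1/\xi'))$.

Next we use qubitization [23]. On the system and another qubit, define
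$$U_A=\begin{pmatrix}A&\sqrt{1-A^2}\\\sqrt{1-A^2}&-A\end{pmatrix},\qquad|v\rangle=|0\rangle|\psi\rangle,\qquad U'=(2|v\rangle\langle v|-1)U_A.$$
A direct calculation gives $\frac12(U'+U'^\dagger)|v\rangle=\langle\psi|A|\psi\rangle|v\rangle$. Thus $v$ is supported on eigenphases of $U'$ with $\cos\phi=\langle\psi|A|\psi\rangle$.

Truncate the Taylor series of $e^{i\tau x}$ at degree $n=\mathcal O(\tau+\log(1/\xi))$ and rescale slightly. This gives a polynomial bounded by one on $[-1,1]$, with error at most $\xi^2/8$. Apply (F2) to $U'$ with $x=\cos\phi$. The result is within $\xi/2$ of the target and uses $\mathcal O(n)$ controlled reflections. Implementing each with $\xi'=\xi/(Cn)$ adds at most $\xi/2$.

All controls on an evolution segment can be computed into one work qubit, so a fixed number of ancillas suffices. The operator $A$ enters only through the gates $U_A$. ∎

For $b\in\{\pm1\}^M$, let $O_b=\sum_jb_jO_j$. Let $\operatorname{clip}(x)=\max\{-1,\min\{x,1\}\}$. We may assume $\Gamma>0$.

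**Lemma S9 (Dimension-free joint encoding).** *For an integer $k\ge1$, put $\sigma=4\sqrt k\,\Gamma$ and $A_b=\operatorname{clip}(O_b/\sigma)$. For uniform $b$,*
$$\Big(\mathbb E_b\big|b\cdot\mu-\sigma\langle\psi|A_b|\psi\rangle\big|^2\Big)^{1/2}\le\sigma2^{-k}.$$

*Proof.* We use a Khintchine-type moment bound. On vector-valued functions of $b$, multiplication by $O_b$ is $O_++O_+^\dagger$, where $O_+=\sum_j\sigma_j^+O_j$. By Eq. (S3), $O_+$ has norm at most $\sqrt k\,\Gamma$ on functions of degree less than $k$. The restriction of $O_+^\dagger$ to those functions is the adjoint of a restriction of $O_+$ to lower degree, so it obeys the same bound. Applying multiplication $k$ times to the constant function $\psi$ gives
$$\big(\mathbb E_b\|O_b^k\psi\|^2\big)^{1/2}\le(2\sqrt k\,\Gamma)^k=(\sigma/2)^k.$$
The lemma follows from $|x-\operatorname{clip}(x)|\le|x|^k$. ∎

### B. Multi-observable estimation

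*Proof of Theorem 1.* Let $p_*=\lceil\Gamma/\varepsilon\rceil$ and $p=\min\{P,p_*\}$. We construct a readout on $p$ copies and then amplify it. Tildes hide poly-logarithmic factors in $M/(\varepsilon\delta)$.

*Energy estimate.* The supplied state is an eigenvector of $\sum_{a\le P}H^{(a)}$, with eigenvalue $P$ times the ground energy. Phase estimation therefore finds the ground energy within $\Delta/4$, except with probability $\delta/4$, in time $\mathcal O(\log(1/\delta)/(P\Delta))$. It leaves the copies unchanged. This cost is within Eq. (3). Assume that the estimate is correct, and move $P-p$ copies to storage.

*One round.* Fix $\kappa>0$ and prepare $M$ control qubits in the uniform superposition over $b$. Conditioned on $b$, run Lemma S8 in parallel on the $p$ active particles, with $A=A_b$ and $\tau=\kappa\sigma/(2p)$. By Lemma S9, the result is within $p\xi+\kappa\sigma2^{-k}$ of
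$$\Big(2^{-M/2}\sum_be^{i\kappa\,b\cdot\mu/2}|b\rangle\Big)\otimes\big(|0\rangle|\psi\rangle\big)^{\otimes p}.\tag{S12}$$
In Eq. (S12), the control state is a product state whose $j$-th qubit has relative phase $\kappa\mu_j$.

*Recovering the signals.* We use multiscale phase estimation [24]. Take $\kappa=2^l$ for $0\le l\le l_*=\lceil\log_2(2/\varepsilon)\rceil$. For each $l$, perform $\mathcal O(\log(Ml_*/\delta))$ rounds with fresh control qubits, measuring half in the $X$ basis and half in the $Y$ basis. For the ideal states, Hoeffding's inequality and a union bound determine every $2^l\mu_j$ within $\pi/4$ modulo $2\pi$, except with probability $\delta/4$.

Output any $\widehat\mu_j\in[-1,1]$ consistent with all these angles to within $\pi/4$. Then $2^l(\widehat\mu_j-\mu_j)$ is within $\pi/2$ of $2\pi\mathbb Z$ for every $l$. Starting from $|\widehat\mu_j-\mu_j|\le2$, induction gives $|2^l(\widehat\mu_j-\mu_j)|\le\pi/2$. At $l=l_*$, the error is at most $\varepsilon$.

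There are $\widetilde{\mathcal O}(1)$ rounds, and $p\le\sqrt M/\varepsilon+1$. We may therefore choose $k$ and $\log(1/\xi)$ of order $\log(M/(\varepsilon\delta))$ so that the errors of all rounds sum to at most $\delta^2/8$. Before amplification, the elapsed time is
$$T_p=\widetilde{\mathcal O}\Big[\frac1\Delta\Big(\frac\Gamma{p\varepsilon}+1\Big)\Big].$$

*Amplification.* If $P\le p_*+d$, run the rounds directly. In this case
$$\frac\Gamma{p\varepsilon}\le\frac\Gamma{P\varepsilon}+1,\qquad1\le\frac\Gamma{P\varepsilon}+2\min\Big\{1,\frac dP\Big\},$$
so Eq. (3) holds.

If $P>p_*+d$, then $p=p_*$ and $T_p=\widetilde{\mathcal O}(1/\Delta)$. Conditioned on the control strings, all $p$ particles undergo the same operations. Their state therefore remains in $\operatorname{Sym}^p(\mathbb C^q)$, and each segment can be replaced using Lemma S7. The resulting phases are global, because the durations do not depend on $b$. Choose the replacement errors to sum to at most $\delta^2/8$. The elapsed time becomes
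$$T_p\,\frac{p_*+q}P=\widetilde{\mathcal O}\Big[\frac1\Delta\Big(\frac\Gamma{P\varepsilon}+\frac dP\Big)\Big].$$
Since $d<P$, this is again Eq. (3).

*Catalytic return.* Defer the measurements of the control qubits. The final vector is within $\zeta=\delta^2/4$ of an ideal vector containing $|\psi\rangle^{\otimes P}$ as a factor. The outcome distribution is thus within $\zeta$ of the ideal one in total variation distance.

The infidelity of the returned state, averaged over the records, is at most $\zeta^2$. Trace distance is at most the square root of infidelity. By Markov's inequality, the conditional return error exceeds $\delta$ with probability at most $\zeta^2/\delta^2$. The total failure probability is at most $\delta/4+\delta/4+\zeta+\zeta^2/\delta^2\le\delta$. ∎

*Proof of Theorem 2.* Theorem 1 with $\delta=1/3$ gives the upper bound. It suffices to bound $T_{\rm obs}$ below by each term of Eq. (4) separately.

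For $\varepsilon\le M^{-1/2}$, the first term follows from Eq. (1) and $M\le d$. (Reference [1] takes $d$ to be a power of two. Padding its instances with known excited levels covers other dimensions, at the cost of a constant factor.) For $\varepsilon>M^{-1/2}$, the first term is Theorem S4.

If $d\ge2K$, Theorem S6 gives the second term up to a factor $\mathcal O(\log^3(1/\varepsilon))$. If $d<2K$, then $d/P=\mathcal O(1/(P\varepsilon))$, and the first term already dominates. ∎

### C. Ground-state tomography

*Proof of Theorem 3.* Take the vectors of (F4) and rescale them to obtain $M=\mathcal O(d)$ positive operators $O_j\propto|v_j\rangle\langle v_j|$ with
$$\sum_jO_j\le1,\qquad\|X\|\le C_1\sum_j|\operatorname{tr}(O_jX)|$$
for every Hermitian $X$ of rank at most two. Here $C_1\ge1$ is universal. Since $O_j^2\le O_j$, we have $\Gamma\le1$.

Apply Theorem 1 with $\varepsilon=\eta/(2C_1M)$. Output any pure state $\widehat\rho$ satisfying $|\operatorname{tr}(O_j\widehat\rho)-\widehat\mu_j|\le\varepsilon$ for all $j$, or an arbitrary state if none exists. On success, $\rho=|\psi\rangle\langle\psi|$ is feasible. For two pure states, the trace distance equals the operator norm of their difference, so
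$$\tfrac12\|\widehat\rho-\rho\|_1=\|\widehat\rho-\rho\|\le2C_1M\varepsilon=\eta.$$
Both terms in parentheses in Eq. (3) are $\mathcal O(d/(P\eta))$, which proves Eq. (5). The return guarantee is inherited from Theorem 1, and the matching lower bound is Eq. (2). ∎
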